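# Strong Stationarity in Quadratic Optimal Control of Linear Complementarity Systems: A rank condition on the transfer matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study first-order conditions for the quadratic optimal control of linear complementarity systems (LCS) with linear boundary conditions. Known strong stationarity results need the active constraints to be independent with respect to the instantaneous controls, as happens when the input feedthrough matrix $E$ is invertible. We show that independence over the field of rational functions is enough, provided that the solution set of the complementarity problem is Lipschitz in the state near the minimizer. The conclusion is in Fritz John form and includes the Weierstrass condition. In particular, when the matrix $D$ of the complementarity problem is a P-matrix, it suffices that $E+C(sI-A)^{-1}F$ be right invertible, and $E$ may vanish. For such $D$ this condition is sharp: if it fails, adding one state that does not act on the system yields a problem whose unique minimizer is not strongly stationary. Finally, for normal $W^{1,1}$ local minimizers and $E$ of full row rank, we write the optimality system with explicit constant coefficients.

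## 1 Introduction

This article is concerned with the conditions satisfied by the minimizers of

$$\min\ J(x,u)=\frac12\int_0^T\big(x(t)^\top Qx(t)+u(t)^\top Uu(t)\big)\,dt, \tag{1}$$

$$\text{subject to}\quad\begin{cases}\dot x=Ax+Bv+Fu,\\ w=Cx+Dv+Eu,\\ 0\le v\perp w\ge0,\\ Mx(0)+Nx(T)=x_b.\end{cases} \tag{2}$$

Here $T>0$, $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^k$, $v(t),w(t)\in\mathbb R^m$ and $M,N\in\mathbb R^{2n\times n}$. The matrices $Q$ and $U$ are symmetric, $Q$ is positive semidefinite and $U$ is positive definite. As in [11, 20], a minimizer is supposed to be given.

The difficulty lies at the biactive times, where $v_i$ and $w_i$ vanish together. Weak (W-) stationarity says nothing about the signs of the two multipliers there. Strong (S-) stationarity says that both are nonnegative. Building on [4, 5], Guo and Ye [11] proved W-stationarity under a bounded slope condition. They obtained S-stationarity when, in addition, the linear independence constraint qualification for programs with equilibrium constraints (MPEC LICQ) holds with respect to the controls.

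Vieira, Brogliato and Prieur [20] developed these results for (1)(2). Their main result, [20, Theorem 2], assumes that $E$ is square and invertible, that a tube around the minimizer is compact, and that the minimizer is normal. It expresses S-stationarity as an LCS whose coefficients contain an unknown measurable function $\zeta$. Invertibility of $E$ excludes, for instance, mechanical systems with compliant contacts driven by forces, for which $E=0$. In that case the MPEC LICQ fails at every biactive time.

Among related results, Harder and Wachsmuth [12] prove the intermediate property of M-stationarity for some problems in Lebesgue spaces. Hempel, Goulart and Lygeros [13] prove S-stationarity for structured discrete-time systems. For elliptic problems, S-stationarity is classically obtained when the controls are dense in a suitable space [15, 3]. We know of no S-stationarity result for (1)(2) that goes beyond the MPEC LICQ.

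The results are expressed with the transfer matrix

$$G(s)=E+C(sI-A)^{-1}F,$$

whose invertibility is also a hypothesis of Çamlibel's controllability test [2]. The contributions are as follows.

- In Section 2 we work under a Lipschitz assumption that holds whenever $D$ is a P-matrix or $\operatorname{im}C\subseteq\operatorname{im}E$. Theorem 1 provides a Fritz John multiplier that satisfies the Weierstrass condition and is nonnegative on each biactive constraint that is independent of the other active ones over $\mathbb R(s)$. S-stationarity follows when all the active constraints are independent in this sense, in particular when $G$ is right invertible. No compactness is assumed. This contains [20, Theorems 1 and 2].
- For normal minimizers of infinite radius and $E$ of full row rank, Proposition 2 replaces the function $\zeta$ by an explicit constant.
- In Section 3 we prove a converse. When $D+EK$ is a P-matrix for some $K$ and $G$ is not right invertible, S-stationarity fails for a problem obtained by adding one state that does not act on the LCS (Theorem 2).

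Section 4 contains examples and Section 5 concludes. The Appendix states the known results that we use and proves one technical lemma.

Several ingredients are borrowed. Multipliers attached to a measurable choice of branch appear in [12], and convex subcones of tangent cones were used for differential inclusions in [16]. Lemma 3 is a variant of the parametric Filippov theorem of [6]. The subspaces in Lemma 4 are those of geometric control theory [18]. Asking independence of individual constraints only is in the spirit of the partial MPEC LICQ of [21].

**Notation and definitions** We write $\overline m=\{1,\dots,m\}$ and $a^-=\max(0,-a)$. The Euclidean norm is $|\cdot|$, the distance to a set $\Omega$ is $\operatorname{dist}_\Omega$, and its indicator function is $\mathbf 1_\Omega$. The dual of a cone $P$ is $P^*$. An arc is an absolutely continuous function on $[0,T]$. A rational matrix is right invertible if its rows are independent over $\mathbb R(s)$. We put $c=(u,v)$, $z=(v,w)$ and

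$$\mathcal B=\begin{pmatrix}F&B\end{pmatrix},\qquad \mathcal C=\begin{pmatrix}0\\ C\end{pmatrix},\qquad \mathcal D=\begin{pmatrix}0&I\\ E&D\end{pmatrix},\qquad \mathcal K=\{z:0\le v\perp w\ge0\}.$$

The first three lines of (2) then read

$$\dot x=Ax+\mathcal Bc,\qquad z=\mathcal Cx+\mathcal Dc\in\mathcal K. \tag{3}$$

Finally, $S(x)=\{c:\mathcal Cx+\mathcal Dc\in\mathcal K\}$ and $\operatorname{res}(x,c)=\operatorname{dist}_{\mathcal K}(\mathcal Cx+\mathcal Dc)$.

## 2 First-order necessary conditions for (1)(2)

### 2.1 Preliminaries

#### 2.1.1 Minimizers and multipliers

**Definition 1.** A trajectory $(x,c)$ is *admissible* if $x$ is an arc, $u\in L^2$, $v\in L^1$ and (2) holds almost everywhere. Let $R\in(0,+\infty]$. An admissible $(x^*,c^*)$ is a *local minimizer of radius $R$* if, for some $\varepsilon>0$, it minimizes $J$ among the admissible trajectories with

$$\|x-x^*\|_\infty\le\varepsilon,\qquad \|\dot x-\dot x^*\|_{L^1}\le\varepsilon,\qquad |c-c^*|\le R\ \text{ a.e.}$$

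The case $R=+\infty$ is that of $W^{1,1}$ local minimizers. Given $(x^*,c^*)$, let $z^*=(v^*,w^*)$ and let

$$\mathcal A(t)=\{j\in\overline{2m}:z_j^*(t)=0\}$$

be the active set. The indices $i$ and $m+i$ are *biactive* at $t$ if both belong to $\mathcal A(t)$.

**Definition 2.** A *multiplier* consists of a scalar $p_0\ge0$, an arc $p$ and a measurable function $\lambda=(\lambda^G,\lambda^H)$ with values in $\mathbb R^{2m}$ such that, almost everywhere,

$$\begin{aligned}&\text{(a)}\ \ \dot p=-A^\top p+p_0Qx^*-\mathcal C^\top\lambda, &&\text{(b)}\ \ \mathcal B^\top p+\mathcal D^\top\lambda=(p_0Uu^*,0),\\ &\text{(c)}\ \ \lambda_j(t)=0\ \text{ for } j\notin\mathcal A(t), &&\text{(d)}\ \ \begin{pmatrix}p(0)\\-p(T)\end{pmatrix}\in\operatorname{im}\begin{pmatrix}M^\top\\N^\top\end{pmatrix}.\end{aligned} \tag{4}$$

It is *normal* if $p_0>0$, and it can then be scaled so that $p_0=1$. The trajectory is *S-stationary* (in Fritz John form) if it has a multiplier with $(p_0,p(T))\ne0$ and $\lambda_j(t)\ge0$ for almost every $t$ and every $j$ biactive at $t$.

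These are the adjoint equations of [20], where $\lambda_0=-p_0/2$. The Hamiltonian, up to terms independent of $c$, is

$$H(t,c)=p(t)^\top\mathcal Bc-\tfrac{p_0}2u^\top Uu.$$

We shall use the following identity. Let $p$ satisfy (4a), let $d=(d_u,d_v)$ and $h$ be bounded, let $\dot\xi=A\xi+\mathcal Bd+h$, and put $y=\mathcal C\xi+\mathcal Dd$. Differentiating $p^\top\xi$ gives

$$\int_0^T\!\big(p_0(x^{*\top}Q\xi+u^{*\top}Ud_u)-\lambda^\top y\big)=\big[p^\top\xi\big]_0^T-\int_0^T\!p^\top h+\int_0^T\!\big((p_0Uu^*,0)-\mathcal B^\top p-\mathcal D^\top\lambda\big)^\top d. \tag{5}$$

It holds as soon as $\mathcal C^\top\lambda$ and $\mathcal D^\top\lambda$ are integrable, which is the case for every multiplier.

#### 2.1.2 Regularity of the complementarity problem

**Assumption 1.** There is $\ell\ge0$ such that, for every $\rho\in(0,R)$, there is $\delta>0$ with the following property. For almost every $t$ and all $x,x'$ within distance $\delta$ of $x^*(t)$,

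$$c\in S(x),\quad |c-c^*(t)|\le\rho\quad\Longrightarrow\quad\operatorname{dist}_{S(x')}(c)\le\ell\,|x-x'|.$$

This is the pseudo-Lipschitz property that follows from the bounded slope condition of [11, 20] with a constant modulus; see [4, Section 3.5]. It can often be read off the data.

**Lemma 1.** *Assumption 1 holds along every trajectory, for every $R$, in each of the following cases:*

*(a) $D+EK$ is a P-matrix for some $K\in\mathbb R^{k\times m}$;*

*(b) $\operatorname{im}C\subseteq\operatorname{im}E$.*

*Proof.* Let $(u,v)\in S(x)$. In case (a), $v$ solves the complementarity problem with matrix $D+EK$ and vector $Cx+E(u-Kv)$. Let $v'$ solve it with the vector $Cx'+E(u-Kv)$. Then $(u+K(v'-v),v')\in S(x')$, and $|v'-v|$ is at most a fixed multiple of $|x-x'|$ by (A1). In case (b), write $C=EK'$. Then $(u-K'(x'-x),v)\in S(x')$. □

**Lemma 2.** *Under Assumption 1 there is $\kappa>0$ such that, for every $\rho\in(0,R)$, there is $\delta>0$ for which, for almost every $t$,*

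$$|x-x^*(t)|\le\delta,\quad|c-c^*(t)|\le\rho,\quad\operatorname{res}(x,c)\le\delta\quad\Longrightarrow\quad\operatorname{dist}_{S(x)}(c)\le\kappa\operatorname{res}(x,c).$$

*Proof.* The map $(x,c)\mapsto\min(v,w)$ is linear on each of $2^m$ polyhedral cones that cover the space. It vanishes exactly on the graph of $S$, and its norm is at most $\operatorname{res}(x,c)$. Apply (A2) on each cone. This gives $\kappa_0$ such that every $(x,c)$ lies within $\kappa_0\operatorname{res}(x,c)$ of some $(x',c')$ with $c'\in S(x')$. For $\delta$ small, Assumption 1 applies at $(x',c')$ with a radius in $(\rho,R)$. Hence $\kappa=(1+\ell)\kappa_0$ is suitable. □

The next lemma turns approximate trajectories into exact ones, continuously in a parameter. Its proof is in Appendix B.

**Lemma 3.** *Under Assumption 1 there is $L_1>0$ such that, for every $\rho\in(0,R)$, there is $\eta_0>0$ with the following property.*

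*Let $\Theta$ be a compact metric space and let $\theta\mapsto(x^0_\theta(0),c^0_\theta-c^*)$ be continuous from $\Theta$ to $\mathbb R^n\times L^1$. Let $\dot x^0_\theta=Ax^0_\theta+\mathcal Bc^0_\theta$ and $r_\theta=\operatorname{res}(x^0_\theta,c^0_\theta)$. Suppose that, for all $\theta$,*

$$\|c^0_\theta-c^*\|_\infty\le\rho,\qquad\|x^0_\theta-x^*\|_\infty\le\eta_0,\qquad\|r_\theta\|_\infty\le\eta_0.$$

*Then for each $\eta\in(0,\eta_0]$ there are solutions $(x_\theta,c_\theta)$ of (3) such that $x_\theta(0)=x^0_\theta(0)$, the map $\theta\mapsto c_\theta-c^*$ is continuous into $L^1$, and*

$$|c_\theta(t)-c^0_\theta(t)|\le L_1\Big(r_\theta(t)+\int_0^Tr_\theta+\eta\Big)\quad\text{a.e.} \tag{6}$$

#### 2.1.3 A dynamic constraint qualification

The transfer matrix from $c$ to $z$ is

$$\mathcal G(s)=\mathcal D+\mathcal C(sI-A)^{-1}\mathcal B=\begin{pmatrix}0&I\\ G(s)&D+C(sI-A)^{-1}B\end{pmatrix}. \tag{7}$$

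**Definition 3.** Let $\mathcal A\subseteq\overline{2m}$. An index $j\in\mathcal A$ is *independent in $\mathcal A$* if row $j$ of $\mathcal G$ is not a linear combination, over $\mathbb R(s)$, of the other rows indexed by $\mathcal A$. The *dynamic LICQ* holds along $(x^*,c^*)$ if, for almost every $t$, every $j\in\mathcal A(t)$ is independent in $\mathcal A(t)$.

The MPEC LICQ asks for the independence of the active rows of $\mathcal D=\mathcal G(\infty)$, so it implies the dynamic LICQ. By (7), $\operatorname{rank}\mathcal G=m+\operatorname{rank}G$. Thus the dynamic LICQ holds along every trajectory when $G$ is right invertible.

The active set may vary with $t$ in an arbitrary measurable way. It is therefore important that the set $\Sigma$ below need not contain any interval.

**Lemma 4.** *For each $\mathcal A\subseteq\overline{2m}$ there is a matrix $\Lambda\in\mathbb R^{2m\times n}$ with the following property. Suppose that an arc $p$ and a measurable $\lambda$ satisfy, almost everywhere on a measurable set $\Sigma$,*

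$$\dot p=-A^\top p-\mathcal C^\top\lambda,\qquad\mathcal B^\top p+\mathcal D^\top\lambda=0,\qquad\operatorname{supp}\lambda(t)\subseteq\mathcal A. \tag{8}$$

*Then $\lambda_j=(\Lambda p)_j$ almost everywhere on $\Sigma$, for every $j$ independent in $\mathcal A$.*

*Proof.* For a subspace $V\subseteq\mathbb R^n$, define the subspace

$$\Gamma(V)=\{(p,\gamma)\in V\times\mathbb R^{2m}:\ \operatorname{supp}\gamma\subseteq\mathcal A,\ \ \mathcal B^\top p+\mathcal D^\top\gamma=0,\ \ A^\top p+\mathcal C^\top\gamma\in V\}.$$

Let $V_0=\mathbb R^n$ and let $V_{i+1}\subseteq V_i$ be the projection of $\Gamma(V_i)$ on its first factor. This sequence becomes constant, equal to some $V$.

The derivative of an arc vanishes almost everywhere on its zero set. Hence, if $p(t)\in V_i$ a.e. on $\Sigma$, then $\dot p(t)\in V_i$ a.e. on $\Sigma$. By (8), $(p(t),\lambda(t))\in\Gamma(V_i)$, and so $p(t)\in V_{i+1}$ a.e. on $\Sigma$. By induction, $(p(t),\lambda(t))\in\Gamma(V)$ a.e. on $\Sigma$.

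Since $\Gamma(V)$ projects onto $V$, we can choose $\Lambda$ with $(p,\Lambda p)\in\Gamma(V)$ for all $p\in V$. Then $(0,\lambda(t)-\Lambda p(t))\in\Gamma(V)$ a.e. on $\Sigma$. It remains to show that $(0,\gamma)\in\Gamma(V)$ implies $\gamma_j=0$.

The matrix $A_V=A^\top+\mathcal C^\top\Lambda$ leaves $V$ invariant, and $\mathcal C^\top\gamma\in V$. For large real $s$ put

$$p_s=(sI-A_V)^{-1}\mathcal C^\top\gamma\in V,\qquad\gamma_s=\gamma+\Lambda p_s.$$

Then $(sI-A^\top)p_s=\mathcal C^\top\gamma_s$ and $\mathcal B^\top p_s+\mathcal D^\top\gamma_s=0$. Therefore $\mathcal G(s)^\top\gamma_s=0$. The vector $\gamma_s$ is rational in $s$ and supported in $\mathcal A$, so its $j$-th entry vanishes identically. Letting $s\to\infty$ gives $\gamma_j=0$. □

### 2.2 Multipliers attached to a branch

From now on in this section, $(x^*,c^*)$ is a local minimizer of radius $R$ satisfying Assumption 1. We put $\mu(t)=1+|u^*(t)|$, so that $\mu\in L^2$.

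Let $\Omega\subseteq[0,T]$ be measurable. For $t\in\Omega$, let $\mathcal P_\Omega(t)$ be the set of biactive indices $j\le m$. For $t\notin\Omega$, let it be the set of biactive indices $j>m$. In words, a biactive pair may leave the corner along $v_i$ on $\Omega$, and along $w_i$ elsewhere. Define the convex cone

$$\mathcal T(t)=\{y\in\mathbb R^{2m}:\ y_j\ge0\text{ for }j\in\mathcal P_\Omega(t),\ \ y_j=0\text{ for }j\in\mathcal A(t)\setminus\mathcal P_\Omega(t)\}.$$

Its dual consists of the vectors supported in $\mathcal A(t)$ that are nonnegative on $\mathcal P_\Omega(t)$.

Let $\underline z(t)>0$ be the smallest positive entry of $z^*(t)$, or $+\infty$ if there is none. If $y\in\mathcal T(t)$ and $|y|\le\underline z(t)$, then $z^*(t)+y\in\mathcal K$. Projection on $\mathcal T(t)$ does not increase norms, so

$$\operatorname{dist}_{\mathcal K}(z^*(t)+y)\le\operatorname{dist}_{\mathcal T(t)}(y)\qquad\text{whenever }|y|\le\underline z(t). \tag{9}$$

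**Proposition 1.** *There is $L>0$ such that, for every measurable $\Omega$ and every $\rho\in(0,R)$, there is a multiplier with the following properties:*

1. *$p(T)=-N^\top\pi$ for some $\pi\in\operatorname{im}N$ with $p_0^2+|\pi|^2=1$;*
2. *$|\lambda(t)|\le L\mu(t)$ and $\lambda(t)\in\mathcal T(t)^*$ almost everywhere;*
3. *for almost every $t$, $H(t,c)\le H(t,c^*(t))$ for all $c\in S(x^*(t))$ with $|c-c^*(t)|\le\rho$.*

*Proof.* We first fix $L$. Let $r\ge0$ be bounded and $\eta\ge0$. Let $f=(f_u,f_v)$ satisfy $|f|\le L_1(r+\int_0^Tr+\eta)$, and let $\dot\xi=A\xi+\mathcal Bf$, $\xi(0)=0$. Since $\mu\ge1$, there is $L$, depending only on $L_1$, the data and the minimizer, such that

$$\Big|\Big(\int_0^T(x^{*\top}Q\xi+u^{*\top}Uf_u),\ N\xi(T)\Big)\Big|\le L\Big(\int_0^T\mu r+\eta\Big). \tag{10}$$

*Step 1: variations.* A *needle* is a measurable $e=(e_u,e_v)$ with $|e|\le\rho$ and $c^*+e\in S(x^*)$ almost everywhere. We associate with it

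$$h_e=\mathcal Be,\qquad h^0_e=u^{*\top}Ue_u+\tfrac12e_u^\top Ue_u.$$

A *variation* is a tuple $\omega=(\xi_0,d,h,h^0,b)$ in which $M\xi_0\in\operatorname{im}N$, $d\in L^\infty$, $b\ge0$ is a scalar, and $(h,h^0)$ is a finite nonnegative combination of pairs $(h_e,h^0_e)$. Variations form a convex cone. Given $\omega$, let $\dot\xi=A\xi+\mathcal Bd+h$, $\xi(0)=\xi_0$ and $y=\mathcal C\xi+\mathcal Dd$. Define

$$\Phi(\omega)=\Big(b+\int_0^T(x^{*\top}Q\xi+u^{*\top}Ud_u+h^0),\ \ M\xi_0+N\xi(T)\Big),\qquad\mathcal R(\omega)=\int_0^T\mu\operatorname{dist}_{\mathcal T(t)}(y(t))\,dt.$$

The map $\Phi$ is linear, with values in $\mathcal E=\mathbb R\times\operatorname{im}N$. The map $\mathcal R$ is convex and positively homogeneous. We claim that there is a unit vector $(p_0,\pi)\in\mathcal E$ such that

$$\langle(p_0,\pi),\Phi(\omega)\rangle+L\mathcal R(\omega)\ge0\qquad\text{for every variation }\omega. \tag{11}$$

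Suppose not. By homogeneity, each unit vector $\theta\in\mathcal E$ admits a variation $\omega$ with $\langle\theta,\Phi(\omega)\rangle+L\mathcal R(\omega)<-1$. This inequality persists near $\theta$. Take a finite subcover of the unit sphere, with variations $\omega_j$ and a subordinate partition of unity $\varphi_j$. On the closed unit ball $\Theta$ of $\mathcal E$, set

$$\omega_\theta=|\theta|\sum_j\varphi_j(\theta/|\theta|)\,\omega_j,\qquad\omega_0=0.$$

By convexity,

$$\langle\theta,\Phi(\omega_\theta)\rangle+L\mathcal R(\omega_\theta)\le-1\qquad\text{for }|\theta|=1. \tag{12}$$

Denote by $d_\theta,b_\theta,\xi_\theta,y_\theta$ the objects attached to $\omega_\theta$. Only finitely many needles $e_1,\dots,e_l$ occur, with continuous coefficients $a_i(\theta)\ge0$. In Steps 2 and 3, $\tau>0$ tends to $0$ and all estimates are uniform in $\theta\in\Theta$.

*Step 2: approximate trajectories.* Divide $[0,T]$ into $\nu$ equal cells. In each cell, place consecutive intervals of lengths $\tau a_i(\theta)T/\nu$, $i\in\overline l$, starting from the left end. Let $I_i$ be the union of the $i$-th intervals, and $I=\bigcup_iI_i$. For fixed $\tau$ and $g\in L^1$,

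$$\sup_{\theta,t}\Big|\int_0^t(\mathbf 1_{I_i}-\tau a_i(\theta))\,g\Big|\longrightarrow0\qquad\text{as }\nu\to\infty.$$

This is clear for continuous $g$, and follows in general by density. Choose $\nu=\nu(\tau)$ so that this supremum is at most $\tau^2$ for $g=h_{e_i}$ and $g=h^0_{e_i}$, $i\in\overline l$.

Put $c^0_\theta=c^*+e_i$ on $I_i$, and $c^0_\theta=c^*+\tau d_\theta$ outside $I$. The map $\theta\mapsto c^0_\theta-c^*$ is continuous into $L^1$. Let $x^0_\theta$ be the corresponding solution of the linear equation in (3), starting from $x^*(0)+\tau\xi_\theta(0)$.

The set $I$ has measure $O(\tau)$. Hence $\|c^0_\theta-c^*\|_{L^1}=O(\tau)$, and the primitive of $\mathcal B(c^0_\theta-c^*)-\tau(\mathcal Bd_\theta+\sum_ia_i(\theta)h_{e_i})$ vanishing at $0$ is $O(\tau^2)$. Gronwall's lemma gives

$$\|x^0_\theta-x^*-\tau\xi_\theta\|_\infty=O(\tau^2).$$

Expanding the cost, and using $\int_I|u^*|\to0$, we obtain

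$$\big(J(x^0_\theta,u^0_\theta)-J(x^*,u^*)+\tau b_\theta,\ \ Mx^0_\theta(0)+Nx^0_\theta(T)-x_b\big)=\tau\Phi(\omega_\theta)+o(\tau). \tag{13}$$

Let $r_\theta=\operatorname{res}(x^0_\theta,c^0_\theta)$. On $I_i$ we have $c^0_\theta\in S(x^*)$, so $r_\theta=O(\tau)$ there. Outside $I$ we have $\mathcal Cx^0_\theta+\mathcal Dc^0_\theta=z^*+\tau y_\theta+O(\tau^2)$. Thus $\|r_\theta\|_\infty=O(\tau)$.

By (9), $r_\theta\le\tau\operatorname{dist}_{\mathcal T(t)}(y_\theta)+O(\tau^2)$ outside the set $I\cup\{t:\underline z(t)<\tau\sup_\theta\|y_\theta\|_\infty\}$. The measure of this set tends to $0$. Therefore

$$\int_0^T\mu r_\theta\le\tau\mathcal R(\omega_\theta)+o(\tau). \tag{14}$$

*Step 3: correction and boundary conditions.* For small $\tau$, Lemma 3 with $\eta=\tau^2$ gives solutions $(x_\theta,c_\theta)$ of (3). The difference $f=c_\theta-c^0_\theta$ satisfies (6), so $\|f\|_\infty=O(\tau)$. Since $\|x^0_\theta-x^*\|_\infty$ and $\|u^0_\theta-u^*\|_{L^1}$ are $O(\tau)$,

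$$J(x_\theta,u_\theta)-J(x^0_\theta,u^0_\theta)=\int_0^T\big(x^{*\top}Q(x_\theta-x^0_\theta)+u^{*\top}Uf_u\big)+O(\tau^2).$$

Define

$$\Psi(\theta)=\big(J(x_\theta,u_\theta)-J(x^*,u^*)+\tau b_\theta+\tfrac\tau2,\ \ Mx_\theta(0)+Nx_\theta(T)-x_b\big).$$

This map takes its values in $\mathcal E$, because $M\xi_\theta(0)\in\operatorname{im}N$. It is continuous, because $c_\theta-c^*$ is uniformly bounded and continuous in $L^1$. By (10), (13) and (14),

$$|\Psi(\theta)-\tau\Phi(\omega_\theta)|\le\tau L\mathcal R(\omega_\theta)+\tfrac\tau2+o(\tau).$$

With (12), this gives $\langle\theta,\Psi(\theta)\rangle<0$ on the unit sphere when $\tau$ is small. By Brouwer's theorem, $\Psi(\theta)=0$ for some $\theta\in\Theta$.

For this $\theta$, the trajectory $(x_\theta,c_\theta)$ is admissible and its cost is at most $J(x^*,u^*)-\tau/2$. Moreover, $\|x_\theta-x^*\|_\infty$ and $\|\dot x_\theta-\dot x^*\|_{L^1}$ are $O(\tau)$, and $|c_\theta-c^*|\le\rho+O(\tau)<R$. This contradicts local optimality and proves (11).

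*Step 4: the multiplier.* The set

$$\mathcal L=\{\lambda\in L^2:\ \lambda(t)\in\mathcal T(t)^*,\ |\lambda(t)|\le L\mu(t)\text{ a.e.}\}$$

is convex and weakly compact, and $L\mathcal R(\omega)=\max_{\lambda\in\mathcal L}\big(-\int_0^T\lambda^\top y\big)$. By (11) and the minimax theorem (A3), there is one $\lambda\in\mathcal L$ such that

$$\langle(p_0,\pi),\Phi(\omega)\rangle-\int_0^T\lambda^\top y\ge0\qquad\text{for every }\omega.$$

Define $p$ by (4a) and $p(T)=-N^\top\pi$. By (5), the last inequality reads

$$p_0b+(M^\top\pi-p(0))^\top\xi_0+\int_0^T\big((p_0Uu^*,0)-\mathcal B^\top p-\mathcal D^\top\lambda\big)^\top d+\int_0^T(p_0h^0-p^\top h)\ge0.$$

Varying $b$ gives $p_0\ge0$, and varying $d$ gives (4b). Varying $\xi_0$ gives $p(0)=M^\top(\pi+\pi')$ for some $\pi'\in\ker N^\top$, whence (4d). Condition (4c) holds because $\lambda\in\mathcal L$.

Finally, for every needle $e$ we get $\int_0^T\big(H(t,c^*+e)-H(t,c^*)\big)\,dt\le0$. Choose for $e(t)$ a measurable maximizer of the integrand over the compact set $\{e:|e|\le\rho,\ c^*(t)+e\in S(x^*(t))\}$, which contains $0$ (see [17, Chapter 14]). The integrand is then nonnegative, so it vanishes almost everywhere. This is item 3. □

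### 2.3 Necessary first-order conditions

Each branch gives the sign of half of the biactive multipliers. We now let the two branches alternate faster and faster. Weak convergence alone would lose the signs, but Lemma 4 forces strong convergence of the independent components.

**Theorem 1.** *Let $(x^*,u^*,v^*)$ be a local minimizer of radius $R\in(0,+\infty]$ for (1)(2), and let Assumption 1 hold. Then there is a multiplier $(p_0,p,\lambda)$, with $\lambda\in L^2$, that satisfies:*

1. *Non-triviality: $(p_0,p(T))\ne0$. In particular $p_0>0$ if $N=0$.*
2. *The Weierstrass condition: for almost every $t$,*
$$c\in S(x^*(t)),\quad|c-c^*(t)|<R\quad\Longrightarrow\quad H(t,c)\le H(t,c^*(t)).$$
3. *The sign condition: for almost every $t$, $\lambda_j(t)\ge0$ for every index $j$ that is biactive at $t$ and independent in $\mathcal A(t)$.*

*If the dynamic LICQ also holds, the minimizer is S-stationary with this multiplier. In that case $(p_0,p(t))\ne0$ for all $t$, the multiplier is determined by $(p_0,p(T))$, and $p_0>0$ if $M=0$ or $N=0$.*

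*Proof.* Apply Proposition 1 with $\Omega_\nu=\{t:\sin(\nu t)>0\}$ and $\rho_\nu\uparrow R$. This gives multipliers $(p_0^\nu,p^\nu,\lambda^\nu)$ and vectors $\pi^\nu$. The constant $L$ does not depend on $\nu$. Along a subsequence, therefore, $(p_0^\nu,\pi^\nu)$ converges to a unit vector $(p_0,\pi)$, $\lambda^\nu\rightharpoonup\lambda$ weakly in $L^2$, and, by (4a), $p^\nu\to p$ uniformly.

The linear conditions (4) pass to the limit. Item 1 holds because $p(T)=-N^\top\pi$ and $N^\top$ is injective on $\operatorname{im}N$. Item 2 follows from item 3 of Proposition 1, after discarding countably many null sets.

For item 3, fix $\mathcal A\subseteq\overline{2m}$ and let $\Sigma=\{t:\mathcal A(t)=\mathcal A\}$. Let $j$ be biactive on $\Sigma$ and independent in $\mathcal A$. If $p_0^{\nu_1}>0$ for some $\nu_1$, put $\alpha_\nu=p_0^\nu/p_0^{\nu_1}$. Otherwise put $\alpha_\nu=0$ and take any $\nu_1$. In both cases $\alpha_\nu$ converges, and $(p^\nu-\alpha_\nu p^{\nu_1},\lambda^\nu-\alpha_\nu\lambda^{\nu_1})$ satisfies (8) on $\Sigma$. By Lemma 4,

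$$\lambda^\nu_j=\alpha_\nu\lambda^{\nu_1}_j+\big(\Lambda(p^\nu-\alpha_\nu p^{\nu_1})\big)_j\qquad\text{a.e. on }\Sigma.$$

Hence $\lambda^\nu_j\to\lambda_j$ strongly in $L^2(\Sigma)$.

If $j\le m$, then $\lambda^\nu_j\ge0$ on $\Sigma\cap\Omega_\nu$. Since $\mathbf 1_{\Omega_\nu}\rightharpoonup\frac12$ weakly in $L^2$,

$$0=\int_\Sigma\mathbf 1_{\Omega_\nu}(\lambda^\nu_j)^-\longrightarrow\frac12\int_\Sigma\lambda_j^-.$$

If $j>m$, use the complement of $\Omega_\nu$ in the same way. There are finitely many pairs $(\mathcal A,j)$, so item 3 follows.

Under the dynamic LICQ, item 3 is the S-stationarity. Consider a solution of (4a)–(4c) with $p_0=0$. Lemma 4, applied to each of the finitely many active sets, bounds $|\lambda|$, and hence $|\dot p|$, by a constant times $|p|$. If $p$ vanishes at one time, then $p$ and $\lambda$ vanish identically. Applied to the multiplier found above, this gives the pointwise non-triviality. Normality for $M=0$ follows, since then $p(0)=0$. Applied to the difference of two multipliers, it gives the uniqueness. □

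By Lemma 1, we obtain a statement in which only the data appear.

**Corollary 1.** *Suppose that $D+EK$ is a P-matrix for some $K$, or that $\operatorname{im}C\subseteq\operatorname{im}E$. If $G$ is right invertible, then every local minimizer of (1)(2), of any radius, has a multiplier that is S-stationary and satisfies the Weierstrass condition. This multiplier is normal if $M=0$ or $N=0$.*

**Remark.** If the dynamic LICQ fails and the final state is constrained, the multiplier of Theorem 1 may be abnormal, and $p$ may vanish before time $T$. For a free final state, items 1–3 give a normal multiplier without any rank condition.

### 2.4 The optimality system as an LCS

We now recover the system of [20, Theorem 2] under the hypotheses of Theorem 1. The decomposition of the multipliers is the one used in [20], which goes back to [10].

**Corollary 2.** *Let a local minimizer satisfy Assumption 1 and the dynamic LICQ, and suppose that the multiplier of Theorem 1 is normal, with $p_0=1$. Then there are measurable functions $\zeta\ge0$ and $\beta$ such that, for every $r>0$, the minimizer and the arc $p$ solve*

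$$\begin{cases}\dot x=Ax+Bv+Fu,\qquad\dot p=Qx-A^\top p-C^\top(\beta-\zeta v),\\ u=U^{-1}\big(F^\top p+E^\top(\beta-\zeta v)\big),\qquad w=Cx+Dv+Eu,\\ 0\le\beta+rv\perp w\ge0,\qquad\beta\ge0,\\ 0\le v\perp\zeta w-B^\top p-D^\top(\beta-\zeta v)\ge0.\end{cases} \tag{15}$$

*Conversely, an admissible trajectory that solves (15), with $p$ satisfying (4d), is S-stationary.*

*Proof.* Let $\zeta(t)$ be the largest of the following numbers: $0$, the ratios $-\lambda^H_i/v_i^*$ with $v_i^*>0$, and the ratios $-\lambda^G_i/w^*_i$ with $w_i^*>0$. By (4c) and the sign condition,

$$\lambda^H+\zeta v^*\ge0,\qquad\lambda^G+\zeta w^*\ge0. \tag{16}$$

By (4c), these two vectors are orthogonal to $w^*$ and $v^*$ respectively. With $\beta=\lambda^H+\zeta v^*$, equations (4a) and (4b) give (15).

Conversely, put $\lambda^H=\beta-\zeta v$ and $\lambda^G=-B^\top p-D^\top\lambda^H$. The last two lines of (15) give (4c) and the signs on the biactive set. □

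Substituting $u$ and $w$, and setting $\tilde\beta=\beta+rv$, turns (15) into system (14) of [20]. It is noted in [20] that $\zeta$ can be taken constant if it is bounded. The next result gives conditions for this, together with a value of the constant.

**Proposition 2.** *In Corollary 2, suppose that $E$ has full row rank. Put $W=(EU^{-1}E^\top)^{-1}$ and*

$$\bar\zeta=\max_{i\in\overline m}\Big((WD)_{ii}+\sqrt{W_{ii}\,(D^\top WD)_{ii}}\Big).$$

1. *If $R=+\infty$, then (15) holds with $\zeta\equiv\bar\zeta$.*
2. *If $R<+\infty$ and $u^*$ is essentially bounded, then (15) holds with some constant $\zeta$.*
3. *If $m=1$, every solution of (15) with $\zeta\equiv\bar\zeta$ satisfies the Weierstrass condition for $R=+\infty$.*

*Proof.* The Cauchy–Schwarz inequality gives $\bar\zeta\ge0$. Fix $t$, let $c\in S(x^*)$, and denote by $\delta u,\delta v,\delta w$ the differences with the starred values. By (4b) and $\lambda^\top z^*=0$,

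$$H(t,c^*)-H(t,c)=\lambda^\top z+\tfrac12\delta u^\top U\delta u\ \ge\ \lambda^\top z+\tfrac12(\delta w-D\delta v)^\top W(\delta w-D\delta v). \tag{17}$$

Every $z\in\mathcal K$ is reached, with equality in (17), by taking $\delta u=U^{-1}E^\top W(\delta w-D\delta v)$.

Suppose that the pair $(v_i^*,w_i^*)$ has a positive entry $a$, and let $\lambda_\circ$ be the multiplier of its zero entry. Replace $a$ by $0$ and the zero entry by $a'>0$, leaving the other pairs unchanged. The Weierstrass condition and (17) give

$$\lambda_\circ\ge-a\,(WD)_{ii}-\tfrac12\big(a'\gamma_1+a^2\gamma_2/a'\big), \tag{18}$$

where $\gamma_1,\gamma_2$ are $W_{ii}$ and $(D^\top WD)_{ii}$ in some order.

If $R=+\infty$, optimizing over $a'>0$ gives $\lambda_\circ\ge-\bar\zeta a$. This is (16) with $\zeta=\bar\zeta$, and item 1 follows.

If $R<+\infty$, there is $a_0>0$ such that $a'=a$ is allowed in (18) whenever $a\le a_0$. For $a>a_0$ we use $\lambda_\circ\ge-\|\lambda\|_\infty\,a/a_0$. Here $\lambda$ is bounded by (4b), because $\mathcal D^\top$ is injective and $u^*$ is bounded. This proves item 2.

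If $m=1$, then $\bar\zeta=W(D+|D|)$. A solution of (15) satisfies (16), so that $\lambda^\top z\ge-\bar\zeta(w^*v+v^*w)=\bar\zeta\,\delta v\,\delta w$. The right-hand side of (17) is then at least $\frac12W(\delta w+|D|\delta v)^2\ge0$. This proves item 3. □

## 3 Necessity of the right invertibility

In this section $D+EK$ is a P-matrix for some $K$, and $G$ is not right invertible. We construct a minimizer that is not S-stationary. The first lemma reduces the dynamics to a static constraint, up to integral terms.

**Lemma 5.** *There are a subspace $Y$ with $\operatorname{im}\mathcal D\subseteq Y\subsetneq\mathbb R^{2m}$, an integer $n_0\ge1$ and a constant $L_2$ with the following properties. They concern the linear system $\dot x=Ax+\mathcal Bc$, $x(0)=0$, $z=\mathcal Cx+\mathcal Dc$.*

*(a) For every $c\in L^1$, $\operatorname{dist}_Y(z(t))\le L_2\int_0^t|z|$ almost everywhere.*

*(b) Let $\bar z\in Y$, $\sigma>0$ and $\varphi(t)=t^{n_0}e^{\sigma t}$. There is a bounded input $c$ such that $|z(t)-\varphi(t)\bar z|\le L_2|\bar z|\varphi(t)/\sigma$ on $[0,T]$.*

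*Proof.* A proper rational matrix $V$ acts on $L^1(0,T)$ as $V(\infty)$ plus a causal convolution with a bounded kernel. Products correspond to compositions, and $z=\mathcal Gc$. By (A4),

$$\mathcal G=V_1\begin{pmatrix}\operatorname{diag}(s^{-n_1},\dots,s^{-n_d})&0\\0&0\end{pmatrix}V_2,\qquad d=m+\operatorname{rank}G<2m,$$

where $V_1$ and $V_2$ are proper with proper inverses. Let $Y$ be the span of the first $d$ columns of $V_1(\infty)$. Letting $s\to\infty$ shows that $\operatorname{im}\mathcal D\subseteq Y$.

The last $2m-d$ entries of $V_1^{-1}z$ vanish. Hence the last $2m-d$ entries of $V_1(\infty)^{-1}z(t)$ are bounded by a constant times $\int_0^t|z|$. This proves (a).

For (b), take $n_0=1+\max_in_i$ and write $\bar z=V_1(\infty)(g,0)$ with $g\in\mathbb R^d$. Put

$$c=V_2^{-1}\big(g_1\varphi^{(n_1)},\dots,g_d\varphi^{(n_d)},0\big).$$

The derivatives of $\varphi$ of order less than $n_0$ vanish at $0$, so $z=V_1(g\varphi,0)$. Thus $|z(t)-\varphi(t)\bar z|$ is at most a constant times $|\bar z|\int_0^t\varphi$, and $\int_0^t\varphi\le\varphi(t)/\sigma$. □

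The second lemma separates the complementary vectors of $Y$ from a positive vector of $Y$.

**Lemma 6.** *There are $q\in\mathbb R^{2m}$, constants $\varepsilon,L_3>0$ and a vector $\bar z\in Y$ with positive entries such that*

$$q^\top\bar z<0,\qquad q^\top z\ge\varepsilon|z|-L_3\operatorname{dist}_Y(z)\quad\text{for all }z\in\mathcal K.$$

*Proof.* A vector $\gamma=(\gamma^G,\gamma^H)\in Y^\perp$ satisfies $\mathcal D^\top\gamma=0$. Hence $E^\top\gamma^H=0$ and $\gamma^G=-(D+EK)^\top\gamma^H$. By (A1), every nonzero $\gamma\in Y^\perp$ has an index $j$ with $\gamma^G_j\gamma^H_j<0$.

For $I\subseteq\overline m$, let

$$\mathcal N_I=\{\gamma\in Y^\perp:\ \gamma^G_i\ge0,\ \gamma_i^H\ge0\text{ for all }i\in I\}.$$

Since $\mathcal N_\emptyset\ne\{0\}$, there is a maximal set $I$ with $\mathcal N_I\ne\{0\}$. Take $\gamma\in\mathcal N_I\setminus\{0\}$ and $j$ with $\gamma^G_j\gamma^H_j<0$. Then $j\notin I$. We treat the case $\gamma^G_j>0$; in the other case, exchange the roles of $v_j$ and $w_j$.

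Put $I'=I\cup\{j\}$. By maximality, $\mathcal N_{I'}=\{0\}$. Apply (A5) to the projection of $Y^\perp$ on the pairs indexed by $I'$. This gives $z^1\in Y$ that is positive on these pairs and zero on the others. Since $\mathcal N_{\overline m}=\{0\}$, (A5) also gives $z^2\in Y$ with all entries positive. Define $q^0$ by

$$q^{0\top}z=-\gamma^G_jv_j+|\gamma|\sum_{i\notin I'}(v_i+w_i).$$

Then $q^{0\top}z^1<0$.

Let $z\in\mathcal K$. If $v_j=0$, then $q^{0\top}z\ge0$. If $v_j>0$, then $w_j=0$. The pairs in $I$ contribute nonnegatively to $\gamma^\top z$, so $\gamma^\top z\ge-q^{0\top}z$. In both cases $q^{0\top}z\ge-|\gamma|\operatorname{dist}_Y(z)$.

It remains to take $L_3=|\gamma|$, $q=q^0+\varepsilon(1,\dots,1)$ and $\bar z=z^1+\varepsilon z^2$, with $\varepsilon>0$ small. □

**Theorem 2.** *Suppose that $D+EK$ is a P-matrix for some $K$ and that $G$ is not right invertible. Let $T$, $Q$ and $U$ be arbitrary. Then there are $\sigma>0$ and $q\in\mathbb R^{2m}$ for which the following holds. Add to the LCS the scalar state*

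$$\dot x_{n+1}=-\sigma x_{n+1}+q^\top z,$$

*add $\frac12\int_0^Tx_{n+1}^2$ to the cost, impose $x(0)=0$ and $x_{n+1}(0)=1$, and leave the final state free. The resulting problem is of the form (1)(2), with the same $D$, $E$ and $G$. It has a unique global minimizer, and this minimizer is not S-stationary.*

*Proof.* Take $q$ and $\bar z$ from Lemma 6. Choose $\sigma>L_2L_3/\varepsilon$ so large that every $z'$ with $|z'-\bar z|\le L_2|\bar z|/\sigma$ satisfies $z'\ge0$ and $q^\top z'<0$.

The candidate is $x^*=0$, $c^*=0$, $x^*_{n+1}(t)=e^{-\sigma t}$. Denote its cost by $J^*$. For any input, write $x_{n+1}=e^{-\sigma t}+\xi$. Fubini's theorem gives

$$\int_0^Te^{-\sigma t}\xi=\int_0^T\varpi\,q^\top z,\qquad\varpi(t)=\frac{e^{-\sigma T}}\sigma\sinh(\sigma(T-t)). \tag{19}$$

Moreover $\int_t^T\varpi\le\varpi(t)/\sigma$. For an admissible trajectory, Lemmas 5(a) and 6 therefore give

$$\int_0^T\varpi\,q^\top z\ \ge\ \varepsilon\int_0^T\varpi|z|-L_2L_3\int_0^T\varpi(t)\int_0^t|z|\ \ge\ \Big(\varepsilon-\frac{L_2L_3}\sigma\Big)\int_0^T\varpi|z|.$$

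Now $J-J^*\ge\int_0^T\varpi\,q^\top z+\frac12\int_0^Tu^\top Uu$. So the candidate is the unique global minimizer.

Suppose that it is S-stationary. The final state is free, so $p(T)=0$ and $p_0>0$. All the indices are biactive at all times, so $\lambda\ge0$ almost everywhere. Apply (5) to the enlarged system, with $h=0$, zero initial variation, and the input given by Lemma 5(b). Together with (19), this yields

$$p_0\int_0^T\varpi\,q^\top z=\int_0^T\lambda^\top z.$$

By the choice of $\sigma$, we have $z(t)\ge0$ and $q^\top z(t)<0$ for $t>0$. The left-hand side is negative and the right-hand side is nonnegative, a contradiction. □

Consider the systems for which some $D+EK$ is a P-matrix. By Corollary 1 and Theorem 2, right invertibility of $G$ is exactly the condition under which S-stationarity is necessary for all problems (1)(2) built on the system, when one additional state that does not act on it is allowed.

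## 4 Examples

**Example 1** (no feedthrough). Minimize $\frac12\int_0^1(x_2^2+u^2)$ subject to

$$\dot x_1=u,\qquad\dot x_2=-v,\qquad0\le v\perp x_1+v\ge0,\qquad x(0)=(0,1),\qquad x(1)\text{ free}.$$

Here $D=1$, $E=0$ and $G(s)=1/s$, so Corollary 1 applies. With $p_0=1$, conditions (4a), (4b) and (4d) read

$$\dot p_1=-\lambda^H,\qquad\dot p_2=x_2,\qquad u=p_1,\qquad\lambda^G+\lambda^H=p_2,\qquad p(1)=0.$$

The control $u=0$ gives $v=w=0$ and the unique multiplier $p_1=\lambda^H=0$, $p_2=\lambda^G=t-1$. The Weierstrass condition holds for $R=+\infty$. So does the M-stationarity condition, since $\lambda^G\lambda^H=0$. The MPEC LICQ fails at all times, so the conditions of [11, 20] do not exclude this trajectory. Corollary 1 does, because $\lambda^G<0$ on $[0,1)$.

The same example shows that $\zeta$ need not be bounded when $E$ is not onto. A global minimizer exists, since $v=x_1^-$ and the map $u\mapsto x$ takes weakly convergent sequences of $L^2$ to uniformly convergent ones. Comparison with $u=0$ gives $\|u^*\|_{L^2}\le1$. Hence $|x_1^*(t)|\le\sqrt t$, $x^*_2\ge1/3$ and $p_2(t)\le-(1-t)/3$. Adding the two inequalities (16) gives $\zeta|x_1^*|\ge-p_2$. Thus $\zeta(t)\ge(1-t)/(3\sqrt t)$ almost everywhere.

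**Example 2** (fewer inputs than constraints). A mass between two compliant walls is described by

$$\dot x_1=x_2,\qquad\dot x_2=u+v_1-v_2,\qquad\dot x_3=0,\qquad w_1=x_3+x_1+v_1,\qquad w_2=x_3-x_1+v_2,$$

with $x_3(0)=1$. Here $D=I$, $E=0$, and $G(s)=s^{-2}(1,-1)^\top$ is not right invertible. However $w_1+w_2\ge2$, so at most one $w_i$ is active at any time. Both entries of $G$ are nonzero, and (7) shows that the dynamic LICQ holds along every admissible trajectory. By Theorem 1, every local minimizer is S-stationary.

**Example 3** (Assumption 1 cannot be omitted). Minimize $\frac12\int_0^2u^2$ subject to

$$\dot x_1=x_2,\qquad\dot x_2=u,\qquad0\le v\perp x_1\ge0,\qquad x(0)=(1,-3),\qquad x(2)=(1,3).$$

Here $G(s)=1/s^2$ is invertible. Let $x_1^*=|t-1|^3$, $u^*=6|t-1|$ and $v^*=0$. For every admissible trajectory, integration by parts gives $\int_0^2u^*(u-u^*)=12x_1(1)\ge0$. Hence this trajectory is optimal.

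Since $w^*>0$ almost everywhere, any multiplier has $\lambda^H=0$. Then $p_2$ is affine and equal to $p_0u^*$, which forces $p_0=0$ and $p=0$.

## 5 Conclusion

Under a Lipschitz assumption on the complementarity problem, strong stationarity for (1)(2) requires only that the active constraints be independent through the dynamics. For systems that a feedback in $v$ brings to the P-matrix case, right invertibility of $G$ is the sharp condition on the data, in the sense of Theorem 2. Two questions are left open. The first is to treat systems with $D=E=0$ that violate Assumption 1, where Example 3 shows that discontinuous adjoint states are needed. The second is to use (15) numerically when $E$ is singular, where Example 1 shows that a constant $\zeta$ is not enough.

## References

[1] A. Bressan and G. Colombo. Extensions and selections of maps with decomposable values. *Studia Mathematica*, 90:69–86, 1988.

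[2] M.K. Çamlibel. Popov–Belevitch–Hautus type controllability tests for linear complementarity systems. *Systems & Control Letters*, 56(5):381–387, 2007.

[3] C. Christof, C. Clason, C. Meyer, and S. Walther. Optimal control of a non-smooth semilinear elliptic equation. *Mathematical Control and Related Fields*, 8(1):247–276, 2018.

[4] F. Clarke. Necessary conditions in dynamic optimization. *Memoirs of the American Mathematical Society*, 173(816), 2005.

[5] F. Clarke and M.R. de Pinho. Optimal control problems with mixed constraints. *SIAM Journal on Control and Optimization*, 48(7):4500–4524, 2010.

[6] R.M. Colombo, A. Fryszkowski, T. Rzeżuchowski, and V. Staicu. Continuous selections of solution sets of Lipschitzean differential inclusions. *Funkcialaj Ekvacioj*, 34:321–330, 1991.

[7] R. Cottle, J.-S. Pang, and R. Stone. *The Linear Complementarity Problem*. SIAM, 2009.

[8] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

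[9] A. Fryszkowski. Continuous selections for a class of non-convex multivalued maps. *Studia Mathematica*, 76:163–174, 1983.

[10] L. Guo, G.-H. Lin, and J.J. Ye. Solving mathematical programs with equilibrium constraints. *Journal of Optimization Theory and Applications*, 166(1):234–256, 2015.

[11] L. Guo and J.J. Ye. Necessary optimality conditions for optimal control problems with equilibrium constraints. *SIAM Journal on Control and Optimization*, 54(5):2710–2733, 2016.

[12] F. Harder and G. Wachsmuth. M-stationarity for a class of MPCCs in Lebesgue spaces. arXiv:2110.11693, 2021.

[13] A.B. Hempel, P.J. Goulart, and J. Lygeros. Strong stationarity conditions for optimal control of hybrid systems. *IEEE Transactions on Automatic Control*, 62(9):4512–4526, 2017.

[14] A.J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

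[15] F. Mignot and J.-P. Puel. Optimal control in some variational inequalities. *SIAM Journal on Control and Optimization*, 22(3):466–476, 1984.

[16] E.S. Polovinkin and G.V. Smirnov. An approach to the differentiation of many-valued mappings, and necessary conditions for optimization of solutions of differential inclusions. *Differential Equations*, 22:660–668, 1986.

[17] R.T. Rockafellar and R.J.-B. Wets. *Variational Analysis*. Springer, 2009.

[18] H.L. Trentelman, A.A. Stoorvogel, and M. Hautus. *Control Theory for Linear Systems*. Springer, 2001.

[19] A.I.G. Vardulakis. *Linear Multivariable Control: Algebraic Analysis and Synthesis Methods*. Wiley, 1991.

[20] A. Vieira, B. Brogliato, and C. Prieur. Quadratic optimal control of linear complementarity systems: First order necessary conditions and numerical analysis. *IEEE Transactions on Automatic Control*, 65(6):2743–2750, 2020. Numbering refers to the version hal-01690400v3.

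[21] J.J. Ye. Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints. *Journal of Mathematical Analysis and Applications*, 307(1):350–369, 2005.

## A Known results used in the proofs

**(A1) P-matrices [7].** Let $P$ be a P-matrix, that is, a square matrix whose principal minors are positive. The problem $0\le v\perp Pv+g\ge0$ has a unique solution, which is a globally Lipschitz function of $g$. For every $\gamma\ne0$ there is $j$ with $\gamma_j(P^\top\gamma)_j>0$.

**(A2) Hoffman's bound [14].** Let $\Pi$ be a polyhedral convex cone and $Z$ a matrix. There is $\kappa_0$ such that $\operatorname{dist}_{\Pi\cap\ker Z}(y)\le\kappa_0|Zy|$ for all $y\in\Pi$.

**(A3) Minimax theorem [8].** Let $X$ be a convex set and $\mathcal L$ a compact convex subset of a Hausdorff topological vector space. Let $f:X\times\mathcal L\to\mathbb R$ be convex in its first argument, and concave and upper semicontinuous in its second. Then $\inf_X\max_{\mathcal L}f=\max_{\mathcal L}\inf_Xf$.

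**(A4) Smith form at infinity [19].** A proper rational matrix of rank $d$ can be written $V_1\Delta V_2$, where $V_1$ and $V_2$ are proper with proper inverses. The only nonzero entries of $\Delta$ are its first $d$ diagonal entries, which equal $s^{-n_1},\dots,s^{-n_d}$ for some integers $n_i\ge0$.

**(A5) Stiemke's alternative [7].** If a subspace of a Euclidean coordinate space contains no nonzero nonnegative vector, then its orthogonal complement contains a vector with all entries positive.

**(A6) Continuous selections [9, 1].** A subset of $L^1(0,T;\mathbb R^l)$ is decomposable if it contains $\mathbf 1_\Omega f+(1-\mathbf 1_\Omega)g$ whenever it contains $f$ and $g$ and $\Omega$ is measurable. A lower semicontinuous multifunction from a compact metric space to $L^1(0,T;\mathbb R^l)$, with nonempty closed decomposable values, has a continuous selection.

## B Proof of Lemma 3

Fix $\rho'\in(\rho,R)$. Let $\delta$ be suitable for $\rho'$ in both Assumption 1 and Lemma 2. Put $a=1+\|\mathcal C\|\|\mathcal B\|e^{\|A\|T}$ and $\epsilon_i=2^{-i-1}\eta$. Controls are regarded as elements of $c^*+L^1$.

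*A priori estimates.* Fix $\theta$ and consider controls $c^0=c^0_\theta,c^1,\dots,c^{j+1}$. Let $x^i$ solve $\dot x^i=Ax^i+\mathcal Bc^i$ with $x^i(0)=x^0_\theta(0)$, and put $r^i=\operatorname{res}(x^i,c^i)$. Suppose that, for $0\le i\le j$ and almost everywhere,

$$c^{i+1}\in S(x^i),\qquad\Delta_i:=|c^{i+1}-c^i|\le\kappa r^i+\epsilon_i. \tag{20}$$

Since $\operatorname{res}(x^i,c^{i+1})=0$,

$$r^{i+1}(t)\le\|\mathcal C\|\,|x^{i+1}(t)-x^i(t)|\le a\int_0^t\Delta_i. \tag{21}$$

Summing (20) gives $\sum_{i\le j}\Delta_i(t)\le\kappa r_\theta(t)+\eta+\kappa a\int_0^t\sum_{i\le j}\Delta_i$. By Gronwall's lemma,

$$\sum_{i\le j}\Delta_i(t)\le L_1\Big(r_\theta(t)+\int_0^Tr_\theta+\eta\Big), \tag{22}$$

where $L_1$ depends only on $\kappa$, $a$ and $T$. By (21) and (22), we can fix $\eta_0$ so small that every sequence satisfying (20) also satisfies

$$|c^i-c^*|\le\rho',\qquad|x^i-x^*|\le\delta,\qquad r^i\le\delta\qquad(0\le i\le j+1). \tag{23}$$

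*Continuous iteration.* Suppose that $c^0_\theta,\dots,c^j_\theta$ have been constructed, are continuous in $\theta$, and satisfy (20) for $i<j$. Then $x^j_\theta$ is continuous in $\theta$ for the uniform norm, and $r^j_\theta$ is continuous in $L^1$. Define

$$\mathcal H(\theta)=\{c:\ c\in S(x^j_\theta)\ \text{ and }\ |c-c^j_\theta|<\kappa r^j_\theta+\epsilon_j\ \text{ a.e.}\}.$$

This set is decomposable. By (23) and Lemma 2, it contains a measurable projection of $c^j_\theta$ on $S(x^j_\theta)$, which exists by [17, Chapter 14]. By (23), all its elements lie within $\rho'$ of $c^*$.

We check that $\mathcal H$ is lower semicontinuous. Let $\theta_\nu\to\theta$ and $c\in\mathcal H(\theta)$. Let $\tilde c_\nu$ be a measurable projection of $c$ on $S(x^j_{\theta_\nu})$. By Assumption 1,

$$\|\tilde c_\nu-c\|_\infty\le\ell\,\|x^j_{\theta_\nu}-x^j_\theta\|_\infty\to0.$$

The functions $\kappa r^j_{\theta_\nu}+\epsilon_j-|\tilde c_\nu-c^j_{\theta_\nu}|$ thus converge in $L^1$ to a function that is positive almost everywhere. They are therefore positive outside sets whose measures tend to $0$. On these sets, replace $\tilde c_\nu$ by any element of $\mathcal H(\theta_\nu)$. This gives elements of $\mathcal H(\theta_\nu)$ that converge to $c$ in $L^1$.

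The closure of $\mathcal H$ is then lower semicontinuous, with nonempty closed decomposable values. By (A6) it has a continuous selection $c^{j+1}_\theta$, which satisfies (20) for $i=j$.

*Convergence.* In the norm $\|f\|_*=\operatorname{ess\,sup}_te^{-2\kappa at}|f(t)|$, inequalities (20) and (21) give

$$\|\Delta_i\|_*\le\tfrac12\|\Delta_{i-1}\|_*+\epsilon_i\qquad(i\ge1).$$

Hence $c^j_\theta-c^*$ converges in $L^\infty$, uniformly in $\theta$. Its limit $c_\theta-c^*$ is continuous in $\theta$ with values in $L^1$. By (21), $r^j_\theta\to0$, so $c_\theta$ and its state $x_\theta$ solve (3). Finally, (22) gives (6). □
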